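# Doubly Logarithmic Approximability of the Metric TSP with Arbitrarily Many Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric travelling salesman problem with $Q$ sum objectives, each satisfying the triangle inequality, is studied when $Q$ is part of the input. A randomized polynomial time algorithm is given that rounds any fractional spanning tree to a tour and loses a factor $O((\log\log Q)^2(\log\log\log Q)^3)$ in all criteria simultaneously. The same ratio follows for minimizing any efficiently computable monotone norm of the objective vector. Earlier methods give $O(\log Q/\log\log Q)$. Conversely, for the maximum norm no constant ratio is possible unless $P=NP$, and no ratio $o(\log\log Q/\log\log\log Q)$ is possible unless $NP\subseteq DTIME(N^{O(\log\log\log N)})$.

**Keywords:** Multicriteria Optimization, Travelling Salesman Problem, Approximation Algorithms, Thin Trees, Hardness of Approximation

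**AMS subject classification:** 90C29, 90C27, 68W25

## 1 Introduction

The subject of this paper is the travelling salesman problem (TSP) with many criteria, each of which obeys the triangle inequality. Many criteria arise, for instance, when one route must perform well under a long list of scenarios for the travel times.

Ehrgott [7] proposed to judge a single tour by a monotone norm of its objective vector. He proved that the tree algorithm and Christofides' algorithm come within a factor 2 of the least norm, whatever the number $Q$ of criteria. Both algorithms start from a spanning tree of minimal norm, and he noted that for the maximum norm they therefore take exponential time. This leaves the question of how much of the guarantee survives in polynomial time.

Randomized rounding of spanning trees gives the ratio $O(\log Q/\log\log Q)$ [6]. For spanning trees with arbitrary nonnegative weights, a nearly logarithmic ratio is hard to achieve [16]. We show that the triangle inequality reduces the loss exponentially, but does not remove it.

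In Section 2 we prove the lower bound $\Omega(\log\log Q/\log\log\log Q)$ for the maximum norm, assuming $NP\not\subseteq DTIME(N^{O(\log\log\log N)})$. Section 3 contains general results on packings of spanning trees. In Section 4 they lead to a randomized algorithm with ratio $(\log\log Q)^{2+o(1)}$. Its guarantee is component-wise, so it covers budgets on the single criteria as well as every efficiently computable monotone norm.

The algorithm splits each criterion into a sum of cuts and a remainder with very small entries. A thin spanning tree is good for the first part, and a random spanning tree is good for the second. The main work is to obtain both properties at once.

### 1.1 The Norm Minimizing TSP

Let $V$ be the vertex set of $K_n$. A *metric* is a symmetric nonnegative weight function on pairs that satisfies the triangle inequality. As in [7], weight zero is allowed. An instance consists of rational metrics $w_1,\dots,w_Q$. For an edge multiset or edge vector $x$, let $w_q(x)$ be its total weight, and let $f(x)=(w_1(x),\dots,w_Q(x))$. A norm is *monotone* if $|a_q|\le|b_q|$ for all $q$ implies $\|a\|\le\|b\|$. We study

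$$\min\{\|f(C)\| : C \text{ is a tour}\}. \tag{NMP}$$

Ehrgott compares a tour $C$ with every Pareto optimal tour $C^*$ by

$$R_1=\frac{\big|\,\|f(C)\|-\|f(C^*)\|\,\big|}{\|f(C^*)\|},\qquad R_2=\frac{\|f(C)-f(C^*)\|}{\|f(C^*)\|}.$$

A $\rho$-approximate solution of (NMP) has $R_1\le R_2\le\rho+1$. Conversely, some minimizer of (NMP) is Pareto optimal, so a tour with $R_1\le\rho$ for all $C^*$ is $(\rho+1)$-approximate. Our bounds therefore hold for both measures.

Doubling a spanning tree $T$ and taking shortcuts gives a tour $C$ with $w(C)\le 2w(T)$ for all metrics $w$ at once.

### 1.2 Notation and Known Results

Graphs may have parallel edges. We write $P(G)$ for the spanning tree polytope of $G$, and $\delta_G(S)$ for the set of edges leaving $S$. A *$k$-packing* is a graph on $V$ that is the edge-disjoint union of $k$ spanning trees. We write $\log$ for the binary logarithm. All constants in $O(\cdot)$ are absolute.

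For $e=vv'$ let $\chi_e=\mathbf 1_v-\mathbf 1_{v'}$. For $y\ge0$ let $\Lambda_y=\sum_e y_e\chi_e\chi_e^T$. The *effective resistance* $\mathrm{res}_y(e)$ is the least $t$ with $\chi_e\chi_e^T\preceq t\Lambda_y$, or $\infty$ if there is none. It satisfies the triangle inequality and does not increase when $y$ increases. By Foster's theorem, $\sum_{y_e>0} y_e\,\mathrm{res}_y(e)$ is at most the number of vertices met by the support of $y$. For a matrix $Z$, we write $\|Z\|$ for the spectral norm and $Z[J]$ for a principal submatrix.

We use the following results.

- **(F1)** A $2k$-edge-connected graph contains a $k$-packing. An edge set splits into $k$ forests if and only if any $M\ge1$ vertices span at most $k(M-1)$ of its edges. Both statements are constructive in polynomial time [24].
- **(F2)** For $x\in P(G)$ one can draw in polynomial time a spanning tree $T$ with $\Pr[F\subseteq T]\le\prod_{e\in F}x_e$ for all $F$ [6].
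- **(F3)** A point in a face of $P(G)$ of dimension at most $Q$ has at most $2Q$ fractional coordinates [11].
- **(F4)** For a metric $d$ on $N\ge2$ points one can find, in expected polynomial time, $r=O(\log^2N)$ nonempty sets $A_i$ with $\frac1r\sum_i|d(v,A_i)-d(v',A_i)|\ge d(v,v')/O(\log N)$ for all $v,v'$ [5, 17].
- **(F5)** For positive $x\in P(G)$ one can find in polynomial time weights $\omega\ge0$ with connected spanning support and $\omega_e\,\mathrm{res}_\omega(e)\le2x_e$ for all $e$ [2].
- **(F6)** An $L$-edge-connected graph on $n$ vertices has at most $n^{3t/L}$ cuts with at most $t$ edges [15].
- **(F7)** Let $Y_i$ be independent centred symmetric matrices of order $N$, with $\|Y_i\|\le\varepsilon$ and $\|\sum_i\mathbb E Y_i^2\|\le\sigma^2$. Then $\Pr[\|\sum_iY_i\|\ge t]\le2N\exp(-t^2/(2\sigma^2+2\varepsilon t/3))$ [25].
- **(F8)** Consider bad events determined by independent variables. Suppose each shares variables with at most $D$ others and has probability at most $x(1-x)^D$. Then the Moser–Tardos algorithm avoids them all, with at most $x/(1-x)$ expected resamplings per event [20]. An event $B$ sharing variables with at most $D'$ bad events holds for the output with probability at most $\Pr[B](1-x)^{-D'}$ [13].
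- **(F9)** In a $k$-edge-connected graph $G$ one can find in polynomial time a spanning tree $T$ with $|\delta_T(S)|\le O(1/k)\,|\delta_G(S)|$ for all $S$ [21, 22].

The recent thin tree theorem (F9) is used only to save one factor $\log\log Q$, see Remark 1.

## 2 Computational Complexity of the Norm Minimizing TSP

### 2.1 A family of metrics

**Lemma 1** *For integers $g,K\ge2$ one can construct in time $K^{O(g)}$ a simple graph $H$ of girth greater than $2g$ on $M$ vertices, $4\le M\le2(4K)^{2g}$, that is the disjoint union of spanning trees $T_1,\dots,T_K$.*

Proof:
Start with $M_0=2(4K)^{2g}$ isolated vertices. As long as possible, join two vertices of degree less than $4K$ whose distance is at least $2g$. At the end, all vertices of degree less than $4K$ lie in a ball of radius $2g-1$, which has at most $M_0/2$ vertices. So there are at least $KM_0$ edges, and they do not split into $K$ forests.

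By (F1), a minimal edge set that does not split has $K(M-1)+1$ edges, where $M$ is its number of vertices. Deleting one edge leaves $K$ spanning trees on these vertices. Since the graph is simple, $M\ge4$. □

For $X\subseteq E(H)$ define the metric $d_X=\min\{g,\mathrm{dist}_{H-X}\}$. Let $C_a$ be a tour obtained by doubling $T_a$. Then

$$d_X(T_a)\le M+g|X\cap T_a|,\qquad d_X(C_a)\le2d_X(T_a). \tag{1}$$

Two distinct vertices at distance less than $g$ in $H$ are joined by only one path with fewer than $g$ edges. Fix an edge of this path and call it the *mark* of the pair. Other pairs have no mark. Then

$$d_X(v,v')=g\quad\text{if } vv' \text{ has no mark or its mark lies in } X. \tag{2}$$

### 2.2 The reduction

An instance of LABEL COVER is a bipartite graph with sides $U,U'$, together with a map $\pi_{uu'}$ from the labels of $u$ to the labels of $u'$ for each edge $uu'$. A labelling satisfies the edge if $\pi_{uu'}$ sends the label of $u$ to the label of $u'$.

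By [23, 8], for every $g\ge2$ a 3SAT formula of size $N$ can be turned in time $N^{O(\log g)}$ into an instance with the following properties. Degrees and label sets have size $g^{O(1)}$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies less than a fraction $g^{-3}$ of them. The last step below is the standard decoding from short lists, as in [8].

**Theorem 1** *Consider (NMP) with the maximum norm and $Q$ part of the input.*

1. *Approximation within any constant factor is NP-hard.*
2. *There is $c>0$ such that no polynomial time algorithm has ratio $c\log\log Q/\log\log\log Q$ for all large $Q$, unless $NP\subseteq DTIME(N^{O(\log\log\log N)})$. For randomized algorithms the same holds with $BPTIME$.*

Proof:
Let $1,\dots,K$ be the labels on the side $U$, and take $H$ from Lemma 1. The set of cities is $U\times V(H)$. Fix a vertex $o$ of $H$. Let $d^u_X$ be the metric obtained by sending $(u,v)$ to $v$, sending all cities outside copy $u$ to $o$, and applying $d_X$. There are two types of criteria.

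- (A) The metric $g\,d_X^u$, for every $u$ and every $X$ with $|X\cap T_a|\le M/g$ for all $a$.
- (B) The metric $\sum_{i=1}^g d^{u_i}_{X_i}$ with $X_i=\bigcup_{a\in I_i}T_a$. Here $u_1,\dots,u_g$ are any neighbours of a common vertex $u'$, and $I_1,\dots,I_g$ are any label sets whose images $\pi_{u_iu'}(I_i)$ are pairwise disjoint.

Suppose that a labelling $a(\cdot)$ satisfies all edges. Visit the copies one after another, traversing copy $u$ in the order of $C_{a(u)}$, beginning at $o$. The $d^u_X$-weight of this tour is $d_X(C_{a(u)})$. In a criterion of type (B), at most one $i$ has $a(u_i)\in I_i$. So by (1) every criterion has value at most $4gM$.

Conversely, suppose that a tour $C$ has value less than $g^2M/2$ in every criterion. Let $C^u$ be the tour it induces on copy $u$. Then $d_X(C^u)\le d_X^u(C)$. Give an edge of $C^u$ the label $a$ if its mark lies in $T_a$. Let $I_u$ be the set of labels given to more than $M/g$ edges, so that $|I_u|<g$.

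The marks of the edges with labels outside $I_u$ form a set $X$ allowed in (A). By (2), fewer than $M/2$ edges of $C^u$ fail to have a label in $I_u$. Hence more than $M/2$ edges have such a label, and $I_u\ne\emptyset$.

By (2) and the criteria (B), no $u'$ has $g$ neighbours $u$ with pairwise disjoint sets $\pi_{uu'}(I_u)$. Let $J_{u'}$ be the union of a maximal disjoint family of these sets. It has fewer than $g^2$ elements and meets every $\pi_{uu'}(I_u)$. Labels drawn uniformly from the sets $I_u$ and $J_{u'}$ satisfy each edge with probability at least $g^{-3}$. So the formula is satisfiable.

Thus a ratio below $g/8$ decides satisfiability. There are $|U|M$ cities and at most $|U|2^{KM}+|U'|g^{O(g)}2^{Kg}$ criteria, where $KM\le g^{O(g)}$. For constant $g$ the reduction is polynomial, which proves part 1.

For part 2 let $g=\lfloor c'\log\log N/\log\log\log N\rfloor$ with a small constant $c'$. Then $KM$ and $Kg$ are at most $\log N$, and the reduction takes time $N^{O(\log\log\log N)}$. Repeat criteria if necessary so that $Q\ge N$. Then $\log\log Q=\Theta(\log\log N)$, and the claim follows. □

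## 3 General Results on Packings of Spanning Trees

Our aim is to replace a $k$-packing by a much smaller random packing while controlling a given list of cuts. For a given $k$ we write $h=\lceil\log k\rceil+3$.

### 3.1 Reducing effective resistances

We first find a cheap auxiliary graph in which a highly connected set of edges has small resistance. This strategy is due to Anari and Oveis Gharan [1], and it was developed further in [21, 22]. Gradually varying capacities also occur in [22]. Proposition 1 below is a variant of their shortcut theorems for a list of arbitrary metrics, with a different proof.

Fix a metric $d$ and place $V$ in $(\mathbb R^V,\|\cdot\|_\infty)$ by $v\mapsto d(v,\cdot)$, which preserves distances. A *skeleton of radius $r$* for $A\subseteq V$ consists of

- a finite tree $\Gamma$ whose edges are intervals, of total length $|\Gamma|$,
- a 1-Lipschitz map from $\Gamma$ to $\mathbb R^V$, and
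- for each $v\in A$ a point of $\Gamma$, its *foot*, whose image is within distance $r$ of $v$.

Edges may be subdivided. Two points whose images are within distance $t$ may be joined by a new edge of length $t$. The map serves only in the analysis, and the algorithm stores just lengths and feet.

The first lemma says that skeletons which approach each other in many places can be merged with a corresponding saving in length.

**Lemma 2** *Let $A_1,\dots,A_s$ be disjoint sets with skeletons $\Gamma_i$ of radius $r\le\beta$, where $\beta>0$. Let $Z$ be a set of $s-1$ pairs that connects the sets $A_i$ into a tree. Let $W\subseteq\bigcup_i A_i$, and suppose that each $v\in W$ has a partner within distance $\beta$ in a different set $A_i$.*

*Then one can compute a skeleton $\Gamma$ of radius $8\beta$ for $\bigcup_iA_i$, and $N$ paths in $K_n$ whose vertex sets partition $W$ and have diameter at most $10\beta$. Their total $d$-length $\ell$ satisfies*

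$$\ell+\beta N\le52\Big(\sum_i|\Gamma_i|-|\Gamma|+d(Z)+23\beta s\Big)+2r|W|. \tag{3}$$

Proof:
*Trimming.* Root each $\Gamma_i$. Let $\Gamma_i'$ consist of the root and all points that have a descendant at tree distance at least $\beta$. Let $\Delta$ be the total length removed. The *anchor* of $v\in A_i$ is the first point of $\Gamma'_i$ on the way from its foot to the root. Its image is within $2\beta$ of $v$.

Below each non-root leaf of $\Gamma'_i$ a length of at least $\beta$ was removed. So in total there are at most $\Delta/\beta$ such leaves, and at most as many branch points. From every non-root leaf or branch point take the path upwards to the next branch point or root, excluding its upper end. Call these paths, and the roots themselves, *chains*. They partition the trimmed trees, and there are at most $2\Delta/\beta+s$ of them.

*The paths.* Cover the anchors of $W$ on each chain greedily by half-open *arcs*. An arc starts at the lowest uncovered anchor and runs upwards for length $6\beta$, or until the chain ends. Let $N$ be the number of arcs, and $N_0$ the number of length exactly $6\beta$. Then

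$$N\le N_0+2\Delta/\beta+s. \tag{4}$$

For each arc consider the tree formed by the arc, the removed subtrees hanging from it, and an edge of length $r$ from the foot to each $v\in W$ anchored in it. Doubling and shortcutting gives a path through these $v$. Their diameter is at most $2\beta+6\beta+2\beta$. Since the arcs are disjoint,

$$\ell\le2(6\beta N+\Delta+r|W|). \tag{5}$$

*The new skeleton.* An arc of length $6\beta$ starts at the anchor of some $v\in W$. Call the anchor of the partner of $v$ its *target*. The target lies in another tree, and its image is within $5\beta$ of that of the start.

Colour the trees red and blue so that at least $N_0/4$ of these arcs are red and have a blue target. A random colouring achieves this in expectation, so conditional expectations find one. For each such arc, delete its interior and join its start to its target by an edge of length $5\beta$. This saves length $\beta$.

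Blue trees stay intact. Every piece of a red tree contains the root or is joined to a blue tree. So there are at most $s$ components.

As the new foot of $v$ take its anchor, or, if the anchor was deleted, the start of the arc that contained it. This gives radius $8\beta$. For each $vv'\in Z$ join the feet by an edge of length $d(v,v')+16\beta$. Restoring all deleted arcs would now make the graph connected. An arc has no interior branch point, so restoring at most $s-1$ of them suffices. Let $\Gamma$ be a spanning tree of the result, with all feet regarded as vertices. Then

$$\Delta+\beta N_0/4\le\sum_i|\Gamma_i|-|\Gamma|+d(Z)+22\beta s.$$

By (4) and (5), $\ell+\beta N\le13\beta N_0+28\Delta+13\beta s+2r|W|$. Together these inequalities give (3). □

**Lemma 3** *Let $T$ be a spanning tree with positive weights $u$. Let $F$ be a multiset of pairs, where $u_e$ for $e\in F$ equals the largest weight on the $T$-path between the ends of $e$. Suppose that for an integer $k\ge4$,*

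$$d(T)\le6,\qquad u(T)\le12,\qquad d(F)\le k,\qquad u(F)=k.$$

*Then one can compute in polynomial time $y\ge0$ with $d(y)=O(h^3)$ and $\sum_ey_e=O(h|F|)$, such that the pairs $e\in F$ with $\mathrm{res}_y(e)>1$ have total $u$-weight at most $k/5$.*

Proof:
The pairs of $F$ with $d(e)>10u_e$ have total weight at most $k/10$, and we discard them. An edge has *level* $j$ if its weight lies in $(2^{j-1},2^j]$. Let $F_j$ be the remaining pairs of level $j$, and let $\beta_j=10\cdot2^j$. Then

$$\sum_j\beta_j|F_j|\le20k. \tag{6}$$

Let $\mathcal A_j$ be the partition of $V$ into the components formed by the edges of $T$ of level at most $j$. The ends of a pair in $F_j$ are within distance $\beta_j$. They lie in one part of $\mathcal A_j$ and in different parts of $\mathcal A_{j-1}$.

Fix a residue class modulo $h$ and go through its levels in increasing order. Start so low that all parts are single vertices, each with a skeleton of length zero. Suppose that the parts of $\mathcal A_{j-h}$ have skeletons of radius $8\beta_{j-h}\le\beta_j/k$.

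For each $e\in T$ of level strictly between $j-h$ and $j$, join the feet of its ends by an edge of length $d(e)+16\beta_{j-h}\le d(e)+160u_e$. This gives skeletons of the same radius for $\mathcal A_{j-1}$.

Now apply Lemma 2 with $\beta=\beta_j$ to each part of $\mathcal A_j$ that is not a part of $\mathcal A_{j-1}$. Here $Z$ consists of the edges of $T$ of level $j$ in the part, and $W$ consists of the ends of $F_j$ in the part. Note that $\beta_js\le2\beta_j|Z|\le40u(Z)$. Altogether we obtain $N_j$ paths of total length $\ell_j$ that cover the ends of $F_j$.

Sum (3) over the class. The skeleton lengths telescope, apart from the edges added between the merges, and the final length is nonnegative. The sum is therefore at most $O(d(T)+u(T))+4\sum_j\beta_j|F_j|/k=O(1)$. Adding over all classes gives

$$\sum_j(\ell_j+\beta_jN_j)=O(h). \tag{7}$$

Cut the paths of level $j$ into at most $N_j+2|F_j|/k$ blocks of at most $k$ consecutive vertices. In a block $v_0,v_1,\dots$ join each $v_i$, $i>0$, to $v_{i'}$, where $i'$ arises by clearing the lowest nonzero bit of $i$. This gives a tree of depth at most $h$ with *head* $v_0$. Edges belonging to the same bit span edge-disjoint subpaths. So the union $B_j$ of these trees has $d(B_j)\le h\ell_j$.

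For $e\in F_j$ let $\hat e$ join the heads of the blocks of its ends, ignoring loops. Then $d(\hat e)\le21\beta_j$. For a parameter $\gamma$, form $y$ by adding $\gamma$ on each edge of each $B_j$, and $\gamma/k$ on each $\hat e$. By (6) and (7), $d(y)=O(\gamma h^2)$. Also $\sum_e y_e\le3\gamma|F|$.

We have $\mathrm{res}_y(e)\le2h/\gamma+\mathrm{res}_y(\hat e)$. Foster's theorem, applied to the pairs $\hat e$ of level $j$ alone, gives

$$\sum_{e\in F_j}\mathrm{res}_y(\hat e)\le\frac k\gamma\,(N_j+2|F_j|/k).$$

By (6) and (7), $\sum_j\sum_{e\in F_j}u_e\,\mathrm{res}_y(e)=O(hk/\gamma)$. This is at most $k/10$ if $\gamma$ is a large constant multiple of $h$. The claim follows from Markov's inequality. □

**Proposition 1** *Let $G$ be a $k$-packing, $k\ge4$, and let $d_1,\dots,d_Q$ be metrics. In polynomial time one can find $E'\subseteq E(G)$ and a vector $y\ge0$ on the pairs of $V$ such that*

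- *every cut of $(V,E')$ has at least $k/12$ edges,*
- *$\mathrm{res}_y(e)\le1$ for all $e\in E'$, and*
- *$d_q(y)\le O(h^3)\,d_q(G)/k$ for all $q$.*

Proof:
Omit metrics that vanish identically, and scale the others so that $d_q(G)=k$. Some spanning tree has $d_q$-weight at most 1, so all distances are at most 1.

Let $m=|E(G)|$ and $t=\lceil\log(2m^2)\rceil$. Let $Y=O(hm)$ be an integer bound for the sum $\sum_ey_e$ in Lemma 3. We run $R=20tm+Y\lceil\log Q\rceil$ rounds with step size $\theta=2/R$.

Each edge has a capacity $\mu_e$, initially 1. It is *live* while $\mu_e>1/m$. In each round the capacities of live edges change by $\pm\theta$, and the others stay fixed. So $1/(2m)\le\mu_e\le3$ throughout. We maintain

$$\min_{z\in P(G)}\Psi(\mu,z)\le mk^{-t},\qquad\text{where }\Psi(\mu,z)=\sum_e z_e^t/\mu_e^{t-1}. \tag{8}$$

Initially this holds with $z_e=1/k$.

*One round.* Compute the minimizer $z$ of $\sum_ez_e^2/\mu_e$ over $P(G)$, which takes polynomial time [9, 12]. Put $u_e=(z_e/\mu_e)^t$. By first order optimality, $z$ is a convex combination of minimum spanning trees for the weights $z_e/\mu_e$. Minimum spanning trees depend only on the order of the weights. So these trees are also minimal for $u$ and for the gradient of $\Psi(\mu,\cdot)$ at $z$. Hence $z$ attains the minimum in (8). It follows that $u_e\le2m^2k^{-t}$, and so

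$$z_e\le2\mu_e/k. \tag{9}$$

All $z_e$ are positive. Otherwise every minimum spanning tree would contain an edge of weight zero, although $z$ vanishes on all such edges. Thus every edge of $G$ lies in a minimum spanning tree.

Let $d$ be a convex combination of the $d_q$, specified below. Let $T$ be a minimum spanning tree for $u$ with least $d$-weight. Each $u_e$ equals the largest weight on the $T$-path between the ends of $e$. By (9), $d(T)\le d(z)\le6$. If $F$ is the set of live edges, then

$$u(T)=\sum_ez_eu_e\le\frac6k\,u(F)+\frac2k\max_eu_e\le\frac6k\,u(F)+\frac12u(T).$$

So Lemma 3 applies after $u$ is scaled to $u(F)=k$. Let $y^i$ be the vector it returns in round $i$. Call a live edge *good* if $\mathrm{res}_{y^i}(e)\le1$, and *bad* otherwise. Raise the capacities of good edges by $\theta$, and lower those of bad edges by $\theta$.

To check (8), keep $z$ fixed. The term of $e$ in $\Psi$ is $\mu_eu_e$. For a live edge put $\varphi=(t-1)\theta/\mu_e\le1/10$. The term of a good edge is multiplied by at most $1/(1+\varphi)\le1-\varphi/2$. That of a bad edge is multiplied by at most $1/(1-\varphi)\le1+2\varphi$. So $\Psi$ changes by at most

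$$(t-1)\theta\,\big(2u(\text{bad})-u(\text{good})/2\big)\le0.$$

*The output.* Let $E'$ be the edges that are live at the end, and let $y=\frac4R\sum_iy^i$. Apply (9) to the final capacities. Every cut has $z$-weight at least 1. Edges outside $E'$ contribute at most $2/k\le1/2$ in total, and each edge of $E'$ at most $6/k$. This proves the first claim.

An edge of $E'$ has positive final capacity, so it was good in more than $R/4$ rounds. Hence $\chi_e\chi_e^T\preceq\Lambda_y$, which is the second claim.

Finally, in round $i$ we choose the coefficient of $d_q$ in $d$ proportional to $\prod_{i'<i}(1+d_q(y^{i'})/Y)$. The sum of these products starts at $Q$ at most, and grows by the factor $1+d(y^i)/Y\le1+O(h^3)/Y$ per round. Since $d_q(y^i)\le Y$, the final product for $q$ is at least $2^{\sum_id_q(y^i)/Y}$. Therefore $\sum_id_q(y^i)\le O(Rh^3)+Y\log Q$, which gives the third claim. □

### 3.2 Sampling a smaller packing

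From now on $Q$ exceeds a suitable absolute constant, which can be arranged by repeating criteria. Put

$$\kappa=\lceil\ln Q\rceil,\qquad\lambda=\log\kappa,\qquad L=\kappa^3,\qquad\eta=L^{-3}.$$

Independent sampling controls a matrix only at the cost of the logarithm of its order. We need to control only principal submatrices of order at most $L$, and the local lemma then lowers the cost to $O(\lambda^2)$. Spectral bounds were obtained from the local lemma earlier by Bilu and Linial [4].

**Lemma 4** *There is a constant $c_1$ with the following property. Let $|E|\le Q^2$. Let $\Pi_1,\Pi_2$ be rational symmetric matrices indexed by $E$, with $0\preceq\Pi_j\preceq I$ and diagonal entries at most $\varepsilon$. Let $p$ be rational with $\max\{1/\kappa,\,c_1\lambda^2\varepsilon\}\le p\le1/2$. Then one can draw in expected polynomial time a set $X\subseteq E$, with diagonal indicator matrix $D$, such that:*

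1. *For all $F\subseteq E$, $\Pr[F\subseteq X]\le(p+\eta)^{|F|}$ and $\Pr[F\cap X=\emptyset]\le(1-p+\eta)^{|F|}$.*
2. *With probability at least $1-1/Q$, both matrices $\Pi$ satisfy, for all $J\subseteq E$ with $|J|\le L$,*
$$\|\Pi[J\cap X]\|\le4p,\qquad\|(\Pi(D-pI)\Pi)[J]\|\le p/2.$$

Proof:
Let $\tau=L^{-10}$. Call two indices adjacent if their entry in $\Pi_1$ or $\Pi_2$ has absolute value at least $\tau$. Rows have Euclidean norm at most 1, so an index has at most $2L^{20}$ neighbours. Let $s=2\lceil\log L\rceil$, and let $B_e$ be the set of indices within distance $s+1$ of $e$. Then $|B_e|\le\Delta:=L^{21(s+1)}$, and $\log\Delta=O(\lambda^2)$.

*The sample.* Let $\xi_i$, $i\in E$, be independent 0-1 variables with mean $p$. For each of the two matrices $\Pi$, let $a_i$ be the columns of $\Pi^{1/2}$. For each $e$ define the bad event

$$\Big\|\sum_{i\in B_e}(\xi_i-p)a_ia_i^T\Big\|>p/10. \tag{10}$$

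It can be tested from the eigenvalues of the rational matrix $\Pi[B_e]\,\mathrm{diag}(\xi_i-p)_{i\in B_e}$. Apply (F7) in the span of these $a_i$, with $\sigma^2=p\varepsilon$. The event has probability at most $2\Delta\exp(-p/(210\varepsilon))$, which is at most $\Delta^{-3}/2$ if $c_1$ is large.

Each variable occurs in at most $2\Delta$ events, and each event shares variables with at most $2\Delta^2$ others. So (F8) applies with $x=\Delta^{-3}$. From now on $\xi$ denotes its output, and $X=\{i:\xi_i=1\}$. Part 1 follows from $(1-x)^{-2\Delta}\le1+\eta$.

*Small entries.* Let $\tilde\Pi$ arise from $\Pi$ by setting entries of absolute value below $\tau$ to zero. For indices $f,f'$, and for $B=E$ or $B=B_e$, consider

$$\sum_{i\in B}(\xi_i-p)\alpha_i,\qquad\alpha_i=\Pi_{fi}\Pi_{if'}-\tilde\Pi_{fi}\tilde\Pi_{if'}. \tag{11}$$

We have $|\alpha_i|\le\tau$, and $\sum_i|\alpha_i|\le1$ by Cauchy–Schwarz. So $\sum_i\alpha_i^2\le\tau$.

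For numbers $t_i\ge0$, expand $\exp(\sum_it_i\xi_i)=\prod_i(1+(e^{t_i}-1)\xi_i)$. By part 1, its expectation is at most that for independent variables of mean $p+\eta$. The same holds for the variables $1-\xi_i$ and the mean $1-p+\eta$. Hence Hoeffding's bound applies, with a bias of at most $\eta$, to the positive and the negative coefficients in (11) separately.

Thus (11) exceeds $4\eta$ in absolute value with probability at most $4\exp(-2\eta^2/\tau)=4\exp(-2L^4)$. There are $O(Q^6)$ such sums. With probability at least $1-1/Q$, all have absolute value at most $4\eta\le L^{-2}$. We assume this from now on.

*Local bounds.* Put $Z_1=D\tilde\Pi D$ and $Z_2=\tilde\Pi(D-pI)\tilde\Pi$. Let $J$ consist of at most $L$ indices within distance $s$ of $e$. Since (10) does not occur, $\|\Pi[B_e\cap X]\|\le1.1p$. Hence

$$\|Z_1[J]\|\le1.1p+L\tau\le3p/2.$$

Multiplying the matrix in (10) by $\Pi^{1/2}$ on both sides gives a matrix of norm at most $p/10$. Its entries are $\sum_{i\in B_e}(\xi_i-p)\Pi_{fi}\Pi_{if'}$. As $B_e$ contains all neighbours of $J$, its entries on $J$ differ from those of $Z_2$ by sums (11). Hence

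$$\|Z_2[J]\|\le p/10+1/L\le p/8.$$

*Arbitrary sets.* Now let $J$ be any set with $|J|\le L$, and let $Z$ be $Z_1$ or $Z_2$. Write $\nu$ for the local bound just proved. Entries of $Z$ vanish between indices at distance greater than 2. So a closed walk of $s$ steps from $e$ along nonzero entries stays within distance $s$ of $e$. Each diagonal entry of $Z[J]^s$ is therefore at most $\nu^s$. Since $s$ is even,

$$\|Z[J]\|^s\le\mathrm{tr}\,Z[J]^s\le L\nu^s\le(2\nu)^s.$$

Passing back from $\tilde\Pi$ to $\Pi$ changes either norm by at most $1/L$. This proves part 2. □

A *cut sum* is a metric given explicitly as a nonnegative combination of at most $Q^2$ indicator functions of cuts. As in [21, 22], the next proof uses one matrix to bound cuts and a second one to preserve connectivity.

**Proposition 2** *Let $n\le4Q$, and let $G$ be a $k$-packing with $k\le\kappa$. Let $s_1,\dots,s_Q$ be cut sums, and let $a_1,\dots,a_Q:E(G)\to[0,1]$. Let $k'$ be an integer with $c_1\lambda^2h^3\le k'\le k/3200$. In expected polynomial time one can find, with probability $1-O(1/Q)$, a $k'$-packing $G'\subseteq G$ such that for all $q$,*

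$$\frac{s_q(G')}{k'}=O\Big(\frac{s_q(G)}k\Big),\qquad\frac{a_q(G')}{k'}=O\Big(\frac{a_q(G)}k+\kappa\Big).$$

Proof:
Apply Proposition 1 to the metrics $s_q$. By (F1) we may shrink $E'$ to a $\lfloor k/24\rfloor$-packing. Apply (F5) to the constant vector $1/\lfloor k/24\rfloor$ on $E'$, and round the positive weights to powers of 4. This gives $\omega$ with $\omega_e\,\mathrm{res}_\omega(e)\le400/k$.

Let $A=\Lambda_G/k+\Lambda_y/h^3$, and let $^+$ denote the pseudoinverse. For $e,f\in E'$ define

$$(\Pi_1)_{ef}=\frac1k\,\chi_e^TA^+\chi_f,\qquad(\Pi_2)_{ef}=\sqrt{\omega_e\omega_f}\;\chi_e^T\Lambda_\omega^+\chi_f.$$

Then $0\preceq\Pi_1\preceq I$, and its diagonal entries are at most $h^3/k$. The matrix $\Pi_2$ is the orthogonal projection onto the vectors $(\sqrt{\omega_e}\,\chi_e^T\zeta)_e$, $\zeta\in\mathbb R^V$. Its diagonal entries are at most $400/k$.

Run Lemma 4 twice independently, with $\varepsilon=400h^3/k$ and $p=1600k'/k$. Call the results $X_1,X_2$. In what follows we disregard the failure of part 2, which has probability $O(1/Q)$.

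*Upper bounds.* Let $X$ be $X_1$ or $X_2$. For $a:E'\to[0,1]$, part 1 of the lemma gives $\mathbb E\,e^{a(X)}\le e^{4p\,a(E')}$. So, except with probability $Q^{-5}$,

$$a(X)\le4p\,a(E')+5\kappa. \tag{12}$$

We may assume (12) for all $a_q$, and for the indicators of the at most $Q^3$ cuts that occur in the $s_q$.

Consider such a cut $S$, and let $J=\delta_{E'}(S)$. If $|J|>L$, then (12) gives $|X\cap J|\le5p|J|$. If $|J|\le L$, note that $\Pi_1$ is the Gram matrix of the vectors $k^{-1/2}(A^+)^{1/2}\chi_e$. For $e\in J$, such a vector has inner product $\pm k^{-1/2}$ with $A^{1/2}\mathbf 1_S$. Hence

$$|X\cap J|/k\le\|\Pi_1[X\cap J]\|\;\mathbf 1_S^TA\mathbf 1_S\le4p\;\mathbf 1_S^TA\mathbf 1_S.$$

In both cases $|X\cap J|\le5p\,(|\delta_G(S)|+k\,y(\delta(S))/h^3)$. Summing with the coefficients of $s_q$ and using Proposition 1 gives $s_q(X)=O(p)\,s_q(G)$.

So every subgraph of $X_1\cup X_2$ satisfies the claimed bounds. By (F1), it remains to show that $X_1\cup X_2$ is $2k'$-edge-connected.

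*Small cuts.* Let $J=\delta_{E'}(S)$ be any cut with $|J|\le L$. Let $v$ be the unit vector proportional to $(\sqrt{\omega_e}\,\chi_e^T\mathbf 1_S)_e$. It is supported on $J$, and $\Pi_2v=v$. So $v_e^2\le(\Pi_2)_{ee}\le400/k$ for all $e$. Part 2 of Lemma 4 gives $\sum_{e\in X_1}v_e^2\ge p/2$. Therefore $|X_1\cap J|\ge pk/800=2k'$.

*All cuts.* Fix $X_1$ and a set $F\subseteq E'$ with $|F|<2k'$. In $(V,E')$ contract the components of $X_1\setminus F$. By the previous paragraph, every cut of the contracted graph has more than $L$ edges.

By (F6), at most $n^{3t/L}\le e^{pt/8}$ of these cuts have exactly $t$ edges. Each has at least $t/2$ edges outside $F$, and $X_2$ misses them all with probability at most $e^{-pt/4}$. So $(X_1\cup X_2)\setminus F$ is disconnected with probability at most $Q^2e^{-pL/8}$. There are at most $Q^{4k'}$ sets $F$, and $pL\ge1600k'\kappa^2$. The union bound completes the proof. □

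## 4 The TSP with Many Criteria

We now return to tours. Earlier work bearing on (NMP) falls into four groups.

1. For fixed $Q$, Manthey and Ram [19] approximate the Pareto set within $2+\varepsilon$, in time exponential in $Q$. Improvements for two criteria are in [10].
2. For an $l_p$-norm with fixed $p$, the spanning tree algorithm of Makarychev and Sviridenko [18] gives a ratio that depends only on $p$. It is unbounded as $p$ grows.
3. For the maximum norm and arbitrary $Q$, the rounding of Chekuri, Vondrák and Zenklusen [6] gives $O(\log Q/\log\log Q)$. To our knowledge this was the best bound in terms of $Q$, also for metric weights. Without the triangle inequality, the min-max spanning tree problem has no $O(\log^{1-\varepsilon}N)$-approximation for input size $N$, unless $NP$ has quasi-polynomial algorithms [16].
4. Criteria that count the crossings of cuts were studied in [3, 14]. Thin trees [21, 22] now give a constant ratio for them. For general metrics, combining thin trees directly with (F4) loses $O(\log n)$.

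Section 4.1 gives the algorithm and Section 4.2 its analysis. Section 4.3 shows that a doubly logarithmic loss in rounding is unavoidable, even with unlimited time.

### 4.1 The Algorithm

The first lemma removes the dependence on $n$.

**Lemma 5** *Given $x\in P(K_n)$, one can find in polynomial time a forest $F$, a set $V'$ of at most $4Q$ vertices that meets every component of $(V,F)$, and a point $x'$ in the spanning tree polytope of the complete graph on $V'$. They satisfy $f(F)\le f(x)$ and $f(x')\le2f(x)$.*

Proof:
Take a vertex $x^*$ of $\{z\in P(K_n):f(z)\le f(x)\}$. It lies in a face of $P(K_n)$ of dimension at most $Q$, so by (F3) it has at most $2Q$ fractional edges. Let $F$ be the set of edges of value 1. Let $V'$ consist of the ends of the fractional edges, or of one vertex if there are none.

The point $x^*$ is a convex combination of spanning trees, each consisting of $F$ and some fractional edges. So $V'$ meets every component of $F$. By doubling and shortcutting, replace each component by a path through its vertices in $V'$. Each of the trees becomes a spanning tree of $V'$, and the same convex combination gives $x'$. □

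The second lemma is where the iterated logarithm comes from. Up to a small additive error, a metric is determined by only $O(\kappa^2)$ of its points.

**Lemma 6** *Let $n\le4Q$, and let $w$ be a metric with a spanning tree of weight at most $b$, where $b>0$. In expected polynomial time one can find a cut sum $s$ with*

$$s\le O(\lambda)\,w\qquad\text{and}\qquad w\le s+\min\{w,\,b/\kappa\}.$$

Proof:
Let $r_0=b/\kappa^2$. Choose a maximal set $V_0$ of points with pairwise distances greater than $r_0$. Some closed walk through $V_0$ has weight at most $2b$, so $|V_0|\le2\kappa^2$. Apply (F4) to $V_0$, and define on all of $V$

$$s(v,v')=\frac\alpha r\sum_{i=1}^r|w(v,A_i)-w(v',A_i)|.$$

Here $\alpha=O(\lambda)$ is chosen so that $s\ge w$ on $V_0$. If $|V_0|=1$, take $s=0$. The triangle inequality gives $s\le\alpha w$. Each term is a nonnegative combination of at most $n-1$ threshold cuts, so $s$ is a cut sum.

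For $v,v'\in V$ choose $v_0,v_0'\in V_0$ within distance $r_0$ of them. Then

$$w(v,v')\le s(v_0,v_0')+2r_0\le s(v,v')+(2\alpha+2)r_0\le s(v,v')+b/\kappa.$$

Since also $w\le s+w$, the claim follows. □

Let $k_0=\kappa$ and $k_{i+1}=\lceil c_1\lambda^2(\lceil\log k_i\rceil+3)^3\rceil$ for $i=0,1$. Then $k_1=\Theta(\lambda^5)$ and $k_2=\Theta(\lambda^2\log^3\lambda)$. Since $Q$ is large, $k_{i+1}\le k_i/3200$.

---

**Algorithm 4.1: Rounding Algorithm for the Multicriteria TSP**

**Input:** Metrics $w_1,\dots,w_Q$ and a point $x\in P(K_n)$

**Output:** A tour $C$

- **Step 1** Compute $F,V',x'$ by Lemma 5, and put $b_q=w_q(x')$. Steps 2 to 5 take place on $V'$ and ignore the criteria with $b_q=0$. If all $b_q$ are zero, let $T'$ be any spanning tree of $V'$ and go to Step 6.
- **Step 2** Draw $\kappa$ independent trees from $x'$ by (F2). Let $G_0$ be their disjoint union.
- **Step 3** Compute $s_q$ from $w_q$ and $b_q$ by Lemma 6. Put $a_q=\min\{1,\kappa w_q/b_q\}$.
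- **Step 4** Apply Proposition 2 twice, to obtain a $k_1$-packing $G_1\subseteq G_0$ and a $k_2$-packing $G_2\subseteq G_1$.
- **Step 5** Find a thin spanning tree $T'$ of $G_2$ by (F9).
- **Step 6** Take a spanning tree of $F\cup T'$, double it, and shortcut it to a tour $C$.

---

### 4.2 Approximation Results

**Theorem 2** *There is a function $\rho(Q)=O((\log\log Q)^2(\log\log\log Q)^3)$ with the following property. Given metrics $w_1,\dots,w_Q$ and a rational point $x\in P(K_n)$, a randomized algorithm finds a tour $C$ with*

$$w_q(C)\le\rho(Q)\,w_q(x),\qquad q=1,\dots,Q.$$

*Its expected running time is polynomial in the input length, including $Q$.*

Proof:
On $V'$ some spanning tree has $w_q$-weight at most $b_q$. So Lemma 6 applies, and $w_q(e)\le b_q$ for all pairs $e$ in $V'$. In particular, the ignored criteria vanish on $V'$.

By (F2), $\mathbb E\exp(w_q(G_0)/b_q)\le\exp(2\kappa)$. Hence, with probability at least $1-1/Q$, we have $w_q(G_0)\le4\kappa b_q$ for all $q$. It follows that

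$$s_q(G_0)/k_0=O(\lambda b_q),\qquad a_q(G_0)/k_0\le4\kappa.$$

By Proposition 2, with probability $1-O(1/Q)$,

$$s_q(G_2)/k_2=O(\lambda b_q),\qquad a_q(G_2)/k_2=O(\kappa). \tag{13}$$

The graph $G_2$ is $k_2$-edge-connected, and $s_q$ is a nonnegative combination of cuts. So (F9) gives $s_q(T')=O(\lambda b_q)$. For the remainder we only use $T'\subseteq G_2$. By Lemma 6 and (13),

$$w_q(T')\le s_q(T')+\frac{b_q}\kappa\,a_q(G_2)=O(\lambda+k_2)\,b_q.$$

By Lemma 5, $w_q(C)\le2w_q(F)+2w_q(T')=O(k_2)\,w_q(x)$. This bound can be checked, and the algorithm is repeated if it fails. □

**Remark 1** *If Step 5 takes an arbitrary spanning tree of $G_2$, then (13) still gives the ratio $O(\lambda k_2)=(\log\log Q)^{3+o(1)}$. This bound does not depend on (F9).*

**Corollary 1** *Let the norm be monotone and computable to any prescribed relative precision in polynomial time. Then a randomized algorithm with polynomial expected running time approximates (NMP) within $2\rho(Q)$. Its tour satisfies $R_1\le R_2\le2\rho(Q)+1$ with respect to every Pareto optimal tour.*

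Proof:
Every tour contains a spanning tree. So the minimum of the convex function $\|f(x)\|$ over $P(K_n)$ is a lower bound for (NMP). After rescaling the coordinates, the norm lies between the $l_\infty$- and the $l_1$-norm up to a constant factor. A minimum spanning tree for $\sum_qw_q$ thus determines the minimum up to a factor $O(Q)$. The ellipsoid method [12] then finds a point $x$ within a factor 2 of it. Apply Theorem 2 and monotonicity. □

**Corollary 2** *Given metrics $w_1,\dots,w_Q$ and a budget vector $b$, one can in expected polynomial time either certify that no tour has $f(C)\le b$, or find a tour with $f(C)\le\rho(Q)\,b$.*

Proof:
Test by linear programming whether some $x\in P(K_n)$ has $f(x)\le b$. If none does, no tour meets the budgets. Otherwise apply Theorem 2. □

### 4.3 An Example

Take the graph $H$ of Lemma 1 with $K=g$. As criteria use all metrics $d_X$ with $|X|\le M$. Then $Q\le2^{gM}$, so $\log\log Q=O(g\log g)$.

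Let $x$ be the average of the trees $T_1,\dots,T_g$. By (1), every criterion has $d_X(x)\le M+|X|\le2M$. On the other hand, let $C$ be any tour, and let $X$ be the set of marks of its edges. Then $d_X$ is one of the criteria, and $d_X(C)=gM$ by (2).

Every tour therefore loses a factor of at least $g/2=\Omega(\log\log Q/\log\log\log Q)$ in some criterion. No smaller order of growth is possible in Theorem 2, and this needs no complexity assumption.

The average of the vectors $f(C_1),\dots,f(C_g)$ is at most $4M$ in every component. So the same gap, up to a factor 2, separates the objective vectors of tours from their convex hull. By Theorem 2, this gap never exceeds $\rho(Q)$.

## 5 Conclusions

Ehrgott's algorithms lose only a factor 2 for any number of criteria, but need exponential time for general norms. We have shown that in polynomial time the worst case loss lies between $(\log\log Q)^{1-o(1)}$ and $(\log\log Q)^{2+o(1)}$. The upper bound is randomized, and the lower bound rests on the assumption in Theorem 1. For rounding a fractional spanning tree, both bounds are unconditional. The constants are large, and we make no claim about practical performance.

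Two questions remain open. The first is the exact exponent. Our exponent 2 comes from the size of the neighbourhoods in Lemma 4, whereas the splitting in Lemma 6 loses only one factor $\log\log Q$. The second is whether a doubly logarithmic ratio can be achieved deterministically.
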